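# When greediness and self-confidence join forces: the lowest attainable cooperation threshold in a well-mixed population

Claude

*Autonomous unpublished manuscript*

**Abstract.** For identical players on a lattice under weak selection, biased allocation of public goods helps cooperation, self-confidence hinders it, and the critical synergy factor is proportional to the group size. We give every player its own fixed greediness and self-confidence, and study generalized death–birth updating with exponential fitness at any fixed selection strength $\delta>0$. Suitably assigned traits then let cooperation succeed even in a well-mixed population. For $N$ players, the least synergy factor at which this is possible is $(1+o(1))\ln N/\delta$. At synergy factor $K\ln N/\delta$ with $K>1$, the fixation probability of a single cooperator, optimized over all assignments, tends to $1-1/K$. Diversity in both traits is necessary. From a random initial state with cooperator density $x_0$, suitable traits give full cooperation in logarithmic time with high probability if $Kx_0>1$, while no assignment does so in polynomial time if $Kx_0<1$. On square lattices with large Moore neighborhoods, two players who are both extremely greedy and extremely confident let cooperation succeed at a synergy factor logarithmic in the group size.

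**Highlights**

- Two strategy-neutral traits can replace network reciprocity at fixed selection strength
- The lowest attainable threshold is asymptotically $\ln N/\delta$ in a well-mixed population
- The limiting optimal fixation probability of a cooperator is determined
- Diversity in only one of the two traits cannot produce the effect

## 1. Introduction

In the public goods game, contributions are multiplied by a synergy factor $r$ and shared within a group of size $G$. A contributor recovers only about $r/G$ of the cost, so the dilemma is hardest in large groups. Punishment and reward address it by treating cooperators and defectors differently. It is less clear how much can be achieved by *strategy-neutral* rules, which never ask who contributed.

Wang, Zhu and Szolnoki [1] combined two such rules. A greedy organizer keeps a fraction $w_L$ of the goods, and a self-confident player gives weight $w_R$ to its own strategy when updating. For identical players on a square lattice under weak selection, they found that the first trait helps cooperation and the second hinders it. Their large-population threshold always lies between $G/2$ and $G$. They also noted that the homogeneity of the players could be crucial. This raises the question of how far the two traits can take cooperation when players differ.

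We answer it for the well-mixed population, where everyone belongs to every group and no network reciprocity is available. In the weak-selection survey of small networks by Wang and Su [2], this is the only structure that never supports cooperation. Foster, Knight and Krapohl [3] likewise report that dynamics based on comparison with others do not lift cooperation above its neutral level in their public goods game.

The closest positive results rely on population structure. Cooperation is promoted by hubs [4], by influential teachers [5] and by individual update rates on networks [6]. Svoboda and Chatterjee [7] designed networks on which rare cooperators fixate with high probability under strong selection. Chowdhury [8] designed contact weights under which rarely replaced sites compete through aligned followers. Our constructions borrow from this literature the feedback by which a leader gains or loses from being imitated. They also borrow the use of heavy self-loops to protect a mutant from the theory of amplifiers of constant selection [9,10].

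Here all contacts are equal. A leader emerges only because its larger share of the goods makes it attractive to imitate once cooperators are numerous. We prove that, with exponential fitness and fixed selection strength $\delta$, suitably chosen traits lower the threshold to $(1+o(1))\ln N/\delta$, and that no choice of traits does better. The second statement is the harder one, because $N$ confidence levels can create $N$ unrelated time scales. Its proof rests on a potential function whose estimates do not depend on the update rates.

Section 2 defines the model. Section 3 determines the threshold and the optimal fixation probability. Section 4 treats random initial states, and Section 5 concludes. Appendix A returns to the square lattice and the single shared trait of Ref. [1].

## 2. Model

The population occupies a connected $k$-regular graph with $N\ge3$ vertices. Player $i$ organizes a game in the group $\Omega_i$ formed by itself and its neighbors, of size $G=k+1$. It cooperates ($s_i=1$) at unit cost or defects ($s_i=0$). The synergy factor is $r\ge1$. We write $d_i=1-s_i$, $n=\sum_i s_i$, $x=n/N$ and $n_g=\sum_{j\in\Omega_g}s_j$.

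Player $i$ has greediness $u_i\in[0,1]$ and self-confidence $w_i\in[0,1)$. These are individual versions of $w_L$ and $w_R$. A *profile* is an assignment of both traits to all players. Traits stay with the player, and only strategies are copied. The payoff, averaged over the $G$ games, and the fitness are

$$
\pi_i=\frac rG\Big(u_in_i+\sum_{g\sim i}\frac{1-u_g}{k}\,n_g\Big)-s_i,\qquad F_i=e^{\delta\pi_i}. \tag{1}
$$

Each player updates at rate one, so a unit of time corresponds to a full Monte Carlo step. Player $i$ keeps its strategy with weight $w_iF_i$ and copies neighbor $j$ with weight $(1-w_i)F_j/k$. With $h_i=kw_i/(1-w_i)$, it therefore switches strategy at rate

$$
\frac{\sum_{j\sim i,\ s_j\ne s_i}F_j}{h_iF_i+\sum_{j\sim i}F_j}. \tag{2}
$$

The value $h_i=0$ gives the death–birth rule, and $h_i=1$ gives the imitation rule. We denote the generator of this process by $\mathcal L$.

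Let $\rho_C$ and $\rho_D$ be the fixation probabilities of a single cooperator and a single defector, placed uniformly at random. As in Ref. [1], cooperation *succeeds* if $\rho_C>1/N$.

The well-mixed population is the complete graph, with $G=N$. After a factor common to all players is removed, Eq. (1) becomes

$$
F_i=a_ie^{-\delta s_i},\qquad a_i=e^{\gamma u_in},\qquad \gamma=\frac{\delta r}{N-1}. \tag{3}
$$

Let $Z_C$ and $Z_D$ be the total fitness of cooperators and of defectors, and put $Z=Z_C+Z_D$ and $p=Z_D/Z$. A cooperator $i$ switches at rate $\kappa_ip$ and a defector at rate $\kappa_i(1-p)$, where

$$
\kappa_i=\frac{Z}{Z+(h_i-1)F_i}. \tag{4}
$$

Throughout, $\delta>0$ is fixed. The letters $c$ and $C$ denote positive constants that may depend on fixed parameters, but never on $N$, $G$ or the profile.

**Averaging.** We use the standard averaging principle for finite Markov chains [11]. Fix the graph, and let $h_i=h\to\infty$ for a set of slow players while all other parameters converge. Suppose that the remaining players have a unique stationary law $\nu$ for each frozen configuration of the slow ones. Then, in time units of $h$, the slow configuration converges to the chain in which $i$ switches at rate

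$$
\nu\Big[\sum_{j\sim i,\ s_j\ne s_i}F_j/F_i\Big], \tag{5}
$$

where $\nu[\cdot]$ denotes expectation. If this chain is irreducible, the stationary law of the system converges to the corresponding mixture of the laws $\nu$. If it is absorbed in unanimity, the fixation probabilities converge to its absorption probabilities, because the other players adopt a unanimous strategy long before the next slow switch.

## 3. Theoretical analysis

### 3.1. The condition for cooperation success

**Theorem 1.** *Consider the well-mixed population, and fix $\delta,K>0$.*

*(a) If $K<1$ and $N$ is large enough, then $\rho_C<1/N$ for every profile and every $r\le K\ln N/\delta$.*

*(b) If $K>1$ and $r=K\ln N/\delta$, then*

$$
\lim_{N\to\infty}\ \sup_{\text{profiles}}\rho_C=1-\frac1K .
$$

*For each $\varepsilon>0$ and all large $N$, a profile with only three kinds of players has $\rho_C\ge1-1/K-\varepsilon$ and $\rho_D\le e^{-N}$.*

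In this regime a contribution returns at most $2r/N\to0$ to the contributor, so cooperation is almost pure altruism. The next result shows that both traits must vary.

**Theorem 2.** *(a) In the well-mixed population, if all $u_i$ are equal, then $\rho_C<1/N$ for every $r$ and all confidence levels.*

*(b) On any connected regular graph, if all $w_i$ are equal, then $\rho_C\le\exp(-\frac\delta4\lfloor G/(8r)\rfloor)$ for all greediness levels.*

Table 1 collects the consequences.

| Greediness | Self-confidence | Least $r$ at which some profile has $\rho_C>1/N$ |
|---|---|---|
| equal | arbitrary | none |
| arbitrary | equal | at least $(1-o(1))\,\delta N/(32\ln N)$ |
| arbitrary | arbitrary | $(1+o(1))\ln N/\delta$ |

*Table 1. Thresholds in the well-mixed population at fixed $\delta$.*

*Proof of Theorem 2.* (a) We use the neutral reproductive values [12], which are proportional to $v_i=h_i+N-1$. Put $V=\sum_iv_is_i$, and let $\bar F_i=(h_iF_i+\sum_{j\ne i}F_j)/v_i$ be the mean fitness seen by $i$. For any profile,

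$$
\mathcal LV=\sum_{i:\,s_i=0}\ \sum_{j:\,s_j=1}\Big(\frac{F_j}{\bar F_i}-\frac{F_i}{\bar F_j}\Big). \tag{6}
$$

With equal greediness, we may normalize the fitness of defectors to $1$ and that of cooperators to $t=e^{-\delta}$. For a defector $i$ and a cooperator $j$,

$$
(N-1)\bar F_i\ge N-n-1+nt,\qquad (N-1)\bar F_j\le N-n+(n-1)t .
$$

Hence $(N-1)(\bar F_i-t\bar F_j)\ge(1-t)\,[N-n-1+(n-1)t]>0$, and every term of Eq. (6) is negative. By optional stopping, a cooperator at $i$ fixates with probability less than $v_i/\sum_jv_j$. Averaging over $i$ proves the claim.

(b) Let $h$ be the common value of $h_i$. While $n\le G/(8r)$, every player's benefit is at most $1/4$, and $n\le k/4$. By the arithmetic–geometric mean inequality, every denominator in Eq. (2) lies between $(h+k)e^{-\delta/4}$ and $(h+k)e^{\delta/4}$. Cooperators have fitness at most $e^{-3\delta/4}$ and defectors at least $1$. Across each edge joining different strategies, the rate of gaining a cooperator is therefore at most $e^{-\delta/4}$ times the rate of losing one. Thus $e^{\delta n/4}$ is a supermartingale until $n$ exceeds $G/(8r)$, which gives the bound. ∎

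### 3.2. The alliance between self-allocation and self-confidence

We now construct the profiles of Theorem 1(b). Fix $1/K<\alpha<1$ and write $K\alpha=1+3\eta$. The population consists of

- one *leader*, with $u=1$ and large $h$;
- $M=\lceil\alpha N\rceil$ *followers*, with $u=0$ and $h=1$;
- $B=N-M-1$ *elders*, with $u=0$ and a common, still larger $h$.

A cooperating leader is imitated by the followers, becomes richer, and converts elders quickly. A defecting leader is also imitated, but this makes it poorer, so it converts elders slowly.

We first let the elders' $h$ tend to infinity, and then the leader's. Suppose that $z$ elders cooperate, where $1\le z\le B-1$. Let $\nu_s$ be the stationary law of the number $b$ of cooperating followers when the leader is frozen at strategy $s$. The leader has $a_i=a:=e^{\gamma n}$, and all others have $a_i=1$. Put

$$
a_+=e^{\gamma(z+M)}N^{-\eta}\ge N^{1+2\eta},\qquad a_-=a_+N^{-\eta}\ge N^{1+\eta}.
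$$

**The followers.** We claim that, for large $N$ and uniformly in $z$,

$$
\nu_1(a<a_+)\le e^{-N},\qquad \nu_0(a>a_-)\le e^{-N}. \tag{7}
$$

The count $b$ increases at rate $(M-b)(1-p_b)$ and decreases at rate $bp_b$, where $p_b$ is the corresponding value of $p$. For $b<b'$, detailed balance gives

$$
\frac{\nu_s(b')}{\nu_s(b)}=\frac{\binom M{b'}}{\binom Mb}\frac{p_b}{p_{b'}}\prod_{j=b}^{b'-1}\frac{1-p_j}{p_j}=e^{O(N)}\prod_{j=b}^{b'-1}\frac{1-p_j}{p_j}. \tag{8}
$$

Here we used $a\le N^{2K}$ and $Z_D\ge1$.

Take $s=1$, $b'=M$, and any $b$ at which $a<a_+$. The last $cN$ factors have $a\ge a_+$, so each is at least $e^{-\delta}N^{2\eta}$. Every other factor is at least $e^{-\delta}(j+1)/N$, so their product is at least $e^{-\delta N}N!/N^N=e^{-O(N)}$. Hence $\nu_1(b)\le e^{-cN\ln N}$.

Take $s=0$ and any $b'$ at which $a>a_-$. Then $b'>(1+\eta)N/K$. The $\lfloor\eta N/(4K)\rfloor$ values of $j$ just below $b'$ have $a\ge N^{1+\eta/2}$, so their factors are at most $N/a\le N^{-\eta/2}$. Hence $\nu_0(b')\le e^{-cN\ln N}$. Summing these bounds proves Eq. (7). All fitness values are polynomially bounded, so the exceptional events are negligible below.

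Under $\nu_1$ we have $Z_D=B-z+M-b$. Stationarity gives

$$
\nu_1[M-b]=M\nu_1[p]\le e^\delta N\nu_1[Z_D]/a_++Ne^{-N}.
$$

It follows that $\nu_1[Z_D]\le2(B-z)$. Equation (7) also gives $\nu_1[Z_C]\ge ca_+$ and $\nu_0[Z_D]\le Ca_-$.

**The leader.** By Eq. (5), the leader abandons cooperation at rate $\nu_1[e^\delta Z_D/a]\le C(B-z)/a_+$. It abandons defection at rate $\nu_0[Z_C/a]\ge cz/a_-$. Its stationary probabilities $P_0$ and $P_1$ of defecting and cooperating therefore satisfy

$$
P_0\le C\,\frac{(B-z)a_-}{z\,a_+}\,P_1 .
$$

**The elders.** By Eq. (5) again, $z$ increases at rate at least $cP_1(B-z)a_+$. It decreases at rate

$$
e^\delta z\big(P_1\nu_1[Z_D]+P_0\nu_0[Z_D]\big)\le CP_1(B-z)\big(N+a_-^2/a_+\big).
$$

The ratio of the downward to the upward rate is at most $C(N/a_++a_-^2/a_+^2)\le CN^{-2\eta}$. For large $N$ we can therefore fix a finite $h$ for the leader such that this ratio is at most $N^{-\eta}$ for every $z$.

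A random mutant is an elder with probability $B/N$. By the gambler's ruin formula, as the elders' $h$ tends to infinity,

$$
\lim\rho_C\ge\frac BN(1-N^{-\eta}),\qquad \lim\rho_D\le N^{-\eta(B-1)}.
$$

Taking $\alpha$ close to $1/K$ and the elders' $h$ large proves the existence part of Theorem 1(b).

### 3.3. No profile does better

Let $L=\ln N$. In this subsection we fix $\eta>0$, take $N$ large, and assume

$$
\gamma=O(L/N),\qquad 2\le n^*\le N,\qquad e^{\gamma n^*}\le N^{1-\eta}. \tag{9}
$$

Only states with $n\le n^*$ are considered. We prove the following bound.

**Proposition 3.** *Under Eq. (9), every profile has $\rho_C<(N-n^*+1)/N$.*

The choice $n^*=N$ gives Theorem 1(a). The choice $n^*=\lfloor\alpha N\rfloor$, with $\alpha<1/K$ arbitrary, gives the upper bound in Theorem 1(b).

The drift in Eq. (6) is negative while cooperators are rare. We must therefore show that all other states occupy a negligible share of the time, however widely the time scales are spread. We begin with a potential function for players who sample a common environment at arbitrary rates.

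For a function $\Psi$ of $d\in\{0,1\}^A$, let $\nabla_i\Psi(d)$ be its value with $d_i=0$ minus its value with $d_i=1$. Write $d(I)=\sum_{i\in I}d_i$ and $\bar d_A=d(A)/|A|$.

**Lemma 4.** *Let $0<\varepsilon\le1/2$, $0<\xi_0\le1$ and $J\ge2$, and put*

$$
\phi(\xi)=(1+\xi/\xi_0)^{-J},\qquad D_*=\frac{J+1}{\varepsilon\xi_0}.
$$

*Suppose that $\varepsilon|A|\ge2+D_*\ln(1/\phi(1))$. For any positive rates $(\lambda_i)_{i\in A}$ there is a function $\Psi$ with $\nabla_i\Psi\ge0$ and $\lambda_i\nabla_i\Psi(1,\dots,1)\le\phi(1)$ such that, for all $d$ and all $q\in[0,1]$,*

$$
\sum_{i\in A}\lambda_i(d_i-q)\nabla_i\Psi(d)\le\phi\big((1-\varepsilon)q\big)-\phi\Big(\frac{\bar d_A}{1-\varepsilon}\Big)+\phi(1). \tag{10}
$$

*Proof.* Let $m=|A|$. The hypothesis gives $D_*\le\varepsilon m\le m/2$. Define

$$
D_l=\max(D_*,\,l-\varepsilon m),\qquad T_m=1,\qquad T_{l-1}=(1-1/D_l)\,T_l,
$$

and set $U_l(t)=T_l\,\phi(t/D_l)$ for $0\le l\le m$.

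If $l<D_*+1$, at least $\varepsilon m-2$ indices $l'\in(l,m]$ have $D_{l'}=D_*$, so $T_l\le\phi(1)$. If $l\ge D_*+1$, then $l-1\ge D_l$. Consequently

$$
U_0(0)\le\phi(1),\qquad U_l(l-1)\le\phi(1)\quad(1\le l\le m). \tag{11}
$$

For $D\ge D_*$ and $t\ge0$ we have $|\phi'((t+1)/D)|\ge(1-\varepsilon)|\phi'(t/D)|$. Since $\phi$ is convex and decreasing,

$$
\begin{aligned}
q\,\phi\Big(\frac{t+1}D\Big)+(1-q)\,\phi\Big(\frac tD\Big)
&\le\phi\Big(\frac tD\Big)+\frac{(1-\varepsilon)q}D\,\phi'\Big(\frac tD\Big)
\le\phi\Big(\frac{t+(1-\varepsilon)q}D\Big)\\
&\le\Big(1-\frac1D\Big)\phi\Big(\frac t{D-1}\Big)+\frac1D\,\phi\big((1-\varepsilon)q\big).
\end{aligned}
$$

Take $D=D_l$, multiply by $T_l$, and use $D_{l-1}\ge D_l-1$. This gives

$$
qU_l(t+1)+(1-q)U_l(t)\le U_{l-1}(t)+(T_l-T_{l-1})\,\phi\big((1-\varepsilon)q\big). \tag{12}
$$

Now start from the set $A$ and delete each element $i$ independently at rate $\lambda_i$. Let $g(I)$ be the expected time for which the remaining set equals $I$, and define

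$$
\Psi(d)=\sum_{\emptyset\ne I\subseteq A}g(I)\,U_{|I|}(d(I)).
$$

This function is nonincreasing in $d$. For $i\in I$, the number $\lambda_ig(I)$ is the probability that the deletion $I\to I\setminus\{i\}$ occurs. For each $i$ these probabilities sum to one, so Eq. (11) gives $\lambda_i\nabla_i\Psi(1,\dots,1)\le\phi(1)$.

By the same interpretation, the left side of Eq. (10) is the expected sum, over the $m$ successive deletions $I\to I'$, of

$$
qU_{|I|}(d(I')+1)+(1-q)U_{|I|}(d(I'))-U_{|I|}(d(I)).
$$

After Eq. (12) is applied, the sum telescopes. It is at most $U_0(0)-U_m(d(A))+\phi((1-\varepsilon)q)$, which proves Eq. (10). ∎

Next we group players whose update rates respond to the state in nearly the same way. From now on $\varepsilon=L^{-4}$. Put

$$
S=\sum_ia_i,\qquad y=\frac1S\sum_ia_id_i,\qquad\text{so that}\qquad p=\frac{y}{y+e^{-\delta}(1-y)}. \tag{13}
$$

Let $S^*$ and $H$ be the values of $S$ and $S/\max_ia_i$ at $n=n^*$. As $n$ grows, $S$ is nondecreasing and $S/\max_ia_i$ is nonincreasing. Therefore

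$$
N^\eta\le H\le N,\qquad a_i/S\le1/H,\qquad N\le S\le S^*\le HN^{1-\eta}. \tag{14}
$$

**Lemma 5.** *The players can be divided into at most $L^{11}$ classes, with constants $\lambda_i\in(0,1]$ and functions $\omega_A\in[N^{-3},N^3]$ of the state, so that the following hold for all $i,j$ in a class $A$.*

1. *$a_i\le e^\varepsilon a_j$.*
2. *If $i$ defects, $\kappa_i\le e^{3\varepsilon}\lambda_i\omega_A$. If $i$ cooperates, $e^{-3\varepsilon}\lambda_i\omega_A\le\kappa_i\le e^{\delta+3\varepsilon}\lambda_i\omega_A$.*
3. *If $Z$ and all the $a_i$ differ by factors $e^{O(\varepsilon)}$ between two states, then so does $\omega_A$.*

*Proof.* Sort $u_i$ into intervals of length $\varepsilon/L$. Sort $\ln(1+h_i)$ into intervals of length at most $\varepsilon$ up to $3L$, with one further interval for all larger values. A class is specified by one interval of each kind. Since $\gamma n\le L$, property 1 holds.

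Put $\hat\kappa_i=1/(1+h_ia_i/Z)$. We have $a_i/Z\le e^\delta/H\le\varepsilon/2$. The inequality $1+(h-1)f\ge(1-f)(1+hf)$ then gives $\kappa_i\le e^\varepsilon\hat\kappa_i$ for defectors. For cooperators we similarly have $\hat\kappa_i\le\kappa_i\le e^{\delta+\varepsilon}\hat\kappa_i$.

Choose a representative $j$ in each class. If $1+h_j\le N^3$, take $\lambda_i=1$ and $\omega_A=\hat\kappa_j$. Otherwise take $\lambda_i=1/h_i$ and $\omega_A=Z/a_j$, noting that $Z/(h_ia_i)=O(1/N)$. In both cases $\hat\kappa_i$ is within a factor $e^{2\varepsilon}$ of $\lambda_i\omega_A$. Properties 2 and 3 follow. ∎

Call a class *large* if $|A|\ge\varepsilon HL^{-11}$. The other classes contain at most $\varepsilon H$ players in total. With $f_A=\sum_{i\in A}a_i/S$, we obtain

$$
\sum_{A\text{ large}}f_A\ge1-\varepsilon,\qquad\sum_{A\text{ large}}f_A\bar d_A\le e^\varepsilon y. \tag{15}
$$

Start the process from a single cooperator $o$, and stop it when $n\in\{0,n^*\}$. Let $\mu$ assign to each state the expected time spent there before stopping. Its total mass $|\mu|$ is finite and positive.

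**Lemma 6.** *For every profile and every $o$, $\ \mu(n>N/L^2)\le N^{-4}|\mu|$.*

*Proof.* Take $J=L^5$ and $\xi_0=\varepsilon^2N/S^*$. By Eq. (14), $\varepsilon^2N^\eta/H\le\xi_0\le\varepsilon^2$, so $D_*\ln(1/\phi(1))\le L^{O(1)}HN^{-\eta}$. Lemma 4 therefore applies to every large class. Write $\xi_A=\bar d_A/(1-\varepsilon)$ and $\tilde p=(1-7\varepsilon)p$.

*Step 1: one class.* Let $\Psi$ be the function of Lemma 4 for a large class $A$, and put $q=e^{-6\varepsilon}p$. By Lemma 5,

$$
\mathcal L\Psi=\sum_{i\in A}\kappa_i(d_i-p)\nabla_i\Psi
\le e^{3\varepsilon}\omega_A\sum_{i\in A}\lambda_i(d_i-q)\nabla_i\Psi
\le e^{3\varepsilon}\omega_A\big[\phi(\tilde p)-\phi(\xi_A)+\phi(1)\big].
$$

By monotonicity, the final value of $\Psi$ can be below its initial value only if $o\in A$ and $o$ has switched. The decrease is then at most $\phi(1)/\lambda_o$. The probability that $o$ switches is at most $e^{\delta+3\varepsilon}\lambda_o\int\omega_A\,d\mu$. Since the expected change of $\Psi$ equals $\int\mathcal L\Psi\,d\mu$, we obtain

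$$
\int\omega_A\big[\phi(\xi_A)-\phi(\tilde p)\big]\,d\mu\le(1+e^\delta)\,\phi(1)\int\omega_A\,d\mu\le N^4\phi(1)|\mu|. \tag{16}
$$

*Step 2: combining the classes.* In states with $y\le\xi_0$ we have $N-n\le yS\le\varepsilon^2N$ and $Z=e^{-\delta+O(\varepsilon)}S$. On this set of states, all of $a_i$, $f_A$ and $\omega_A$ are thus constant up to factors $e^{O(\varepsilon)}$.

Let $c_A$ be the value of $f_A/\omega_A$ at one reference state of this set, or at any state if the set is empty. Put $b_A=c_A\omega_A$. In all states, $b_A\ge N^{-8}$ and $\sum_Ab_A\le N^6$. Since $\sum_Ac_A\le N^3$, Eq. (16) shows that

$$
\Delta=\sum_{A\text{ large}}b_A\big[\phi(\xi_A)-\phi(\tilde p)\big]\qquad\text{satisfies}\qquad\int\Delta\,d\mu\le N^7\phi(1)|\mu|. \tag{17}
$$

We bound $\Delta$ from below in three ranges of $y$.

- If $y\le\xi_0$, then $b_A=e^{O(\varepsilon)}f_A$. By Eq. (15), the mean of $\xi_A$ with weights $b_A$ is at most $e^{\delta/3}y$, whereas $\tilde p\ge e^{2\delta/3}y$. A defector is present, so $y\ge N^{-2}$. Hence $\phi(e^{\delta/3}y)/\phi(\tilde p)\ge1+cy/\xi_0\ge1+N^{-2}$. Jensen's inequality gives $\Delta\ge N^{-10}\phi(\tilde p)$.
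- If $\xi_0<y\le1-L^{-3}$, some large class has $\xi_A\le(1+4\varepsilon)y$ by Eq. (15). Equation (13) gives $\tilde p\ge(1+cL^{-3})y$. For that class, $\phi(\xi_A)/\phi(\tilde p)\ge e^{cL^2}\ge N^{15}$. Hence $\Delta\ge(N^7-N^6)\phi(\tilde p)$.
- If $y>1-L^{-3}$, then $\phi(\tilde p)\le\phi_*:=\phi(1-2L^{-3})$, and $\Delta\ge-N^6\phi_*$.

*Step 3: conclusion.* In all three ranges $\Delta\ge N^{-10}\phi(\tilde p)-2N^6\phi_*$. Equation (17) therefore gives $\int\phi(\tilde p)\,d\mu\le N^{18}\phi_*|\mu|$. Returning to Eq. (16), we find

$$
\int\phi(\xi_A)\,d\mu\le N^{25}\phi_*|\mu|
$$

for every large class. If $n>N/L^2$, some large class has cooperator fraction at least $L^{-2}-\varepsilon$. For this class $\xi_A\le1-L^{-2}/2$, so $\phi(\xi_A)\ge e^{cL^3}\phi_*$. Markov's inequality yields $\mu(n>N/L^2)\le L^{11}N^{25}e^{-cL^3}|\mu|\le N^{-4}|\mu|$. ∎

*Proof of Proposition 3.* If $1\le n\le N/L^2$, then all $a_i=1+o(1)$. In each term of Eq. (6), the defector has $F_i\ge1$ and $\bar F_i\ge1-o(1)$. The cooperator has $F_j\le e^{-\delta}+o(1)$ and $\bar F_j\le1+o(1)$. There are at least $N-1$ terms, so $\mathcal LV\le-1$.

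In the remaining states each term is at most $N$, so $\mathcal LV\le N^3$. Lemma 6 now gives $\int\mathcal LV\,d\mu<0$. The expected final value of $V$ is thus less than $v_o$.

Let $V^*$ be the sum of the $n^*$ smallest values $v_i$. Fixation requires reaching $n=n^*$, where $V\ge V^*$. A cooperator at $o$ therefore fixates with probability less than $v_o/V^*$. These probabilities sum to less than one over the $n^*$ least confident players. The other players contribute at most $N-n^*$, which proves the proposition. ∎

This completes the proof of Theorem 1.

## 4. Random initial states

The construction in Section 3.2 takes confidence extremely close to one and gives no useful bound on the fixation time. Simulations usually start instead from a random mixture of strategies, as in Ref. [1]. From such a state the same mechanism acts quickly.

**Theorem 7.** *Consider the well-mixed population with $r=K\ln N/\delta$. Initially, let each player cooperate independently with a fixed probability $x_0\in(0,1)$.*

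*(a) If $Kx_0>1$, there are profiles with three kinds of players and all $h_i\le N^K$ under which everyone cooperates by time $2\ln N$ with probability tending to one.*

*(b) If $Kx_0<1$, then for any fixed $\beta,C>0$, the probability that $x$ exceeds $x_0+2\beta$ before time $N^C$ tends to zero, uniformly over all profiles.*

*Proof.* (a) Choose $\alpha>0$ so small that $\zeta=(1-\alpha)x_0>1/K$. Then choose constants

$$
1/K<\theta_0<\zeta<x_0<\theta_1<\theta_2<\theta_3<\theta_4<\zeta+\alpha .
$$

Take one leader with $u=1$ and $h=N^{1-K\theta_1}$, and $\lceil\alpha N\rceil$ followers with $u=0$ and $h=1$. The others are elders, with $u=0$ and $h=N^{K\theta_3}$. The leader's fitness is of order $N^{Kx}$. For $x\ge\theta_0$, Eq. (2) has the following consequences.

1. A follower copies the leader with probability $1-O(N^{-c})$ per update. An elder copies another non-leader with probability $O(N^{-c})$.
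2. An elder switches at rate $O(N^{-c})$ if $x\le(\theta_2+\theta_3)/2$. It copies the leader with probability $1-o(1)$ per update if $x\ge(\theta_3+\theta_4)/2$.
3. A defecting leader switches with probability at least $c$ per update if $x\le\theta_1$. The leader's switching rate is always $O(N^{K(\theta_1-x)})$.

Call the events of rate $O(N^{-c})$ in items 1 and 2 *exceptional*. With probability tending to one, only $o(N)$ of them occur before time $2\ln N$.

Let $\tau$ be the first time at which the leader cooperates and $x\ge\theta_2$. Before $\tau$, the density can rise above $\theta_2$ only by exceptional events, apart from the step that crosses this level. Thus $x\le\theta_2+o(1)$. The number of cooperating elders consequently stays at $(\zeta+o(1))N$, which keeps $x$ above $\theta_0$.

Choose a constant $T$ with $\alpha e^{-T}<\min(\theta_1-\zeta,\ \zeta+\alpha-\theta_4)$. If the leader keeps its strategy for time $T$, all but a fraction $e^{-T}+o(1)$ of the followers adopt it, with probability tending to one. In any interval of length $2T+1$ that starts before $\tau$, consider the following sequence of events.

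- The leader does not update during the first $T$ units. If it is a defector, this brings $x$ below $\theta_1$.
- During the next unit, it becomes or remains a cooperator.
- It does not update during the last $T$ units.

Unless $\tau$ intervenes, this sequence has conditional probability bounded below by a positive constant, and it forces $\tau$ to occur. Hence $\tau\le\sqrt{\ln N}$ with probability tending to one.

After $\tau$, and while the leader cooperates, $n$ decreases only by exceptional events. Thus $x\ge\theta_2-o(1)$. By item 3, the leader keeps cooperating until time $2\ln N$ with probability tending to one. From time $\tau+T$ onward we then have $x\ge\theta_4-o(1)$.

In these states each defector converts at rate $1-o(1)$. New defectors appear at total rate $O(N^{1-Kx})(N-n)=o(N-n)$. For the process killed on leaving these states, the expected number of defectors after a further time $t$ is at most $Ne^{-(1-o(1))t}$. Taking $t=\frac32\ln N$ proves (a).

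(b) We may take $\beta$ small, so that Eq. (9) holds with $n^*=\lfloor(x_0+2\beta)N\rfloor$. Use the classes of Lemma 5. Stop when some large class first has cooperator fraction above $x_0+\beta$.

Until then, both $x$ and $1-y$ are at most $x_0+\beta+o(1)$. For small $\beta$, Eq. (13) gives $1-p\le x_0-c$. In a large class $A$, a defector therefore switches at rate at most $x_0\lambda_i\omega_A$, and a cooperator at rate at least $(1-x_0)\lambda_i\omega_A$.

Measure time by $\int\omega_A\,dt$. On this clock, the cooperators in $A$ are dominated by those of a system in which each player independently redraws its strategy at rate $\lambda_i\le1$, choosing cooperation with probability $x_0$. That system starts in equilibrium and has the same product law after every redraw. By time $N^C$ the clock has advanced by at most $N^{C+3}$. Hoeffding's inequality bounds the probability that $A$ causes the stop by

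$$
(1+N^{C+4})\,e^{-2\beta^2|A|}.
$$

Since $|A|\ge N^\eta L^{-15}$, the sum over the large classes tends to zero. ∎

## 5. Conclusion

For identical players under weak selection, greediness and self-confidence pull in opposite directions. When they are suitably distributed and the selection strength is fixed, they complement each other. Greediness turns the group's contributions into the influence of one player. Self-confidence preserves the strategies of others until that influence is large. Together they let cooperation succeed in a well-mixed population at a synergy factor of about $\ln N/\delta$, and no assignment of the traits improves the leading constant.

The optimal fixation probability $1-1/K$ has a simple reading. A fraction $1/K$ of the population must respond quickly enough to make the leader dominant. A mutant that appears among these players is almost always lost, while nearly all other mutants can be protected.

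These results describe what the best profiles achieve and do not concern typical profiles. They also use exponential fitness and fitness-proportional copying, which allow a payoff advantage of order $\ln N$ to outweigh $N$ competitors. In the well-mixed constructions, the two traits are assigned separately. Appendix A shows that on lattices with large neighborhoods a single shared trait is enough for success at a logarithmic synergy factor.

## Appendix A. Moore neighborhoods

Consider the periodic square lattice on which two players are neighbors if their maximum-norm distance is at most $R$. Then $G=(2R+1)^2$.

**Theorem 8.** *Fix $\delta>0$ and $K\ge200$. Let $r=K\ln G/\delta$, with $R$ large enough in terms of $\delta$ and $K$. Let $2\le m\le G$, and let the side of the lattice be at least $2R(m+1)$. Give the $m$ players at $(2Rj,2Rj)$, $1\le j\le m$, the traits $u_i=w_i=w$, and give all others $u_i=w_i=0$. If $w<1$ is close enough to one, depending on the lattice and the other parameters, then*

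$$
\rho_C\ge\Big(1-\frac1G\Big)\frac mN>\frac1N,\qquad\rho_D\le\frac{m\,G^{1-m}}N<\frac1N .
$$

The constant $200$ has not been optimized.

*Proof.* Call the $m$ special players *leaders* and the others *ordinary*. The groups of consecutive leaders share exactly one corner, and the leaders' groups are otherwise disjoint. The *followers* of a leader are its neighbors other than these shared corners.

We apply averaging as $w\to1$. Freeze the leaders in a configuration containing both strategies. The state in which all ordinary players cooperate can be reached from every state, so their stationary law $\nu$ is unique.

In the limit, $F_i=G^{KY_i}e^{-\delta s_i}$. For an ordinary player $j$ and a leader $\ell$,

$$
Y_j=\frac1k\sum_{\substack{g\sim j\\ g\text{ ordinary}}}\frac{n_g}G\in[0,1],\qquad
Y_\ell=\frac{n_\ell}G+\frac1k\sum_{g\sim\ell}\frac{n_g}G=\sum_jc_js_j .
$$

The coefficients satisfy $0\le c_j\le2/G$, and at most $4G$ of them are nonzero. The average relative overlap of $\Omega_\ell$ with a neighbor's group tends to $(3/4)^2$. Hence

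$$
\sum_{j\in\Omega_\ell}c_j=\frac{25}{16}+o(1),\qquad\sum_{j\notin\Omega_\ell}c_j=\frac7{16}+o(1). \tag{A.1}
$$

A follower of $\ell$ has no other leader as a neighbor. It therefore fails to copy $\ell$ with probability at most

$$
e^\delta G^{1-K(Y_\ell-1)}. \tag{A.2}
$$

*Step 1: a defecting leader is poor.* Suppose that $\ell$ defects and $Y_\ell\ge1.01$. By Eq. (A.2), its followers copy it with probability $1-o(1)$. By Eq. (A.1), the drift of $Y_\ell$ is then at most $7/16+o(1)-Y_\ell\le-1/2$.

The jumps of $Y_\ell$ are at most $2/G$ and occur at total rate at most $4G$. For a small constant $\theta>0$, the function $W=e^{\theta GY_\ell}$ thus has drift at most $-W$ when $Y_\ell\ge1.01$. Elsewhere its drift is at most $CGe^{1.01\theta G}$. Stationarity gives $\nu[W]\le CGe^{1.01\theta G}$, so

$$
\nu(Y_\ell>1.02)\le e^{-cG}. \tag{A.3}
$$

*Step 2: a cooperating leader is rich.* Suppose that $\ell$ cooperates, and let $X$ be the number of its defecting followers. Then $Y_\ell\ge25/16-2X/G-o(1)$. Put $t^*=\lfloor G/4\rfloor$.

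For $X\le t^*$, Eq. (A.2) shows that $X$ increases at rate at most $e^\delta G^{2-K/17}$. For $1\le X\le t^*$, it decreases at rate at least $1/2$. Balancing the stationary flows between adjacent levels gives

$$
\nu(X=t)\le G^{-Kt/25}\qquad(0\le t\le t^*). \tag{A.4}
$$

To control larger $X$, we show that from any state, $X=0$ at time $3$ with probability at least $G^{-(1+o(1))G}$.

Take as *seeds* the ordinary players on a grid of mesh $\lfloor\sqrt R\rfloor$ within distance $2R$ of $\ell$. For each seed not adjacent to $\ell$, add as a further seed one of its common neighbors with $\ell$. There are $O(R)$ seeds. Require the following updates, and no other updates of the players involved.

- During $[0,1]$, each seed adjacent to $\ell$ copies $\ell$.
- During $[1,2]$, each remaining seed copies one of those seeds.
- During $[2,3]$, each remaining follower copies a cooperator.

This pattern of update times has probability $e^{-O(G)}$. Each copy by a seed has conditional probability at least $G^{-O(1)}$.

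The fittest neighbor of a follower is either $\ell$ or an ordinary player $j$. In the latter case, the follower is adjacent to a seed $j'$ within distance $O(\sqrt R)$ of $j$, and $|Y_j-Y_{j'}|=O(R^{-1/2})$ in every state. In either case the follower copies a cooperator with probability at least $G^{-1-o(1)}$. Multiplying these estimates proves the stated lower bound.

A passage from $X>t^*$ to $X=0$ includes a step from $t^*+1$ to $t^*$. In stationarity, such steps are as frequent as the reverse steps. Therefore

$$
\nu(X>t^*)\,G^{-(1+o(1))G}\le3G\,\nu(X=t^*).
$$

Since $K\ge200$, Eq. (A.4) now gives $\nu(X>G/200)\le e^{-cG}$. It follows that

$$
\nu\big(Y_\ell<\tfrac{25}{16}-0.02\big)\le e^{-cG}. \tag{A.5}
$$

*Step 3: competition between leaders.* Apply Eqs. (A.3) and (A.5) to all leaders. Outside an event of probability at most $Ge^{-cG}$, the fitness of any defector is at most

$$
\vartheta=e^\delta G^{-K(9/16-0.04)}
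$$

times that of any cooperating leader. In stationarity, the probability that an ordinary player defects equals its mean probability of copying a defector. Each neighbor of a cooperating leader therefore defects with probability at most $2G\vartheta$. By Eq. (5), that leader switches at rate at most $3G^2\vartheta^2$. The total rate of losing a cooperating leader is thus at most $CG^{3-1.045K}$.

Some defecting leader shares a corner with a cooperating one. This corner cooperates with probability $1-o(1)$ and has fitness at least $e^{-\delta}$. By Eq. (A.3), the defecting leader switches at rate at least $cG^{-1.02K}$.

In every mixed configuration of leaders, the ratio of the loss rate to the gain rate is therefore at most $CG^{3-K/40}\le CG^{-2}$. A random mutant is a leader with probability $m/N$. Comparison with the gambler's ruin gives

$$
\lim_{w\to1}\rho_C\ge\frac mN(1-CG^{-2}),\qquad\lim_{w\to1}\rho_D\le\frac mN(CG^{-2})^{m-1}.
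$$

The theorem follows for large $R$. ∎
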